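# THE MINIMAX RATE OF COVARIANCE ESTIMATION FROM SAMPLED CURVES FOR EVERY KERNEL AND EVERY UNITARILY INVARIANT NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $n$ smooth curves are each measured at $m$ random locations, their covariance can be estimated in $L_2$ about as accurately as their mean. We determine the extent of this phenomenon. For sample paths in the reproducing kernel Hilbert space of any bounded Mercer kernel, and for any unitarily invariant norm, we show that the minimax rate is the rate for the mean plus an explicit function of the number of pairs $nm^2$. The upper and lower bounds agree up to constants, with no condition on eigenvalue decay. One estimator attains all these rates simultaneously under a fourth moment condition. It also attains the minimax rate in the Wasserstein distance between Gaussian processes, which we determine.

For Sobolev paths of order $\alpha$ and bounded $m$, the univariate rate holds in the Schatten $q$-norm if and only if $q>(2\alpha+1)/(\alpha+1)$. In trace norm there are three sampling regimes, governed by the numbers of pairs, measurements and curves. In Wasserstein distance the rate is $n^{-1/2}+(nm^2)^{-\alpha/(4\alpha+3)}$. For other kernels, the squared $L_2$ rate for the covariance can exceed that for the mean by a factor of order $n^{1/5}$, and no more.

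**Keywords and phrases:** Covariance operator, functional data, median of means, minimax rate, phase transition, Schatten norm, Wasserstein distance.

## 1. Introduction

Most analyses of functional and longitudinal data begin by estimating a covariance. Let $X$ be a random function on a domain $\mathcal T$, with mean $\mu_0$ and covariance $C_0$. Independent copies of $X$ are recorded as

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1.1}$$

where the locations $T_{ij}$ are drawn independently. Classical methods treat the estimation of $C_0$ as bivariate smoothing [Yao et al., 2005, Hall et al., 2006, Zhang and Wang, 2016]. Over bivariate classes of smoothness $r$, the optimal squared $L_2$ error is $n^{-1}+(nm^2)^{-r/(r+1)}$ [Yan and Yao, 2026].

Smoothness of the *sample paths* permits much more. For paths in a Sobolev space of order $\alpha$, Cai and Yuan [2010] and Cai, Li and Yuan [2026] obtained the squared $L_2$ error $n^{-1}+(\log n/nm)^{2\alpha/(2\alpha+1)}$. Apart from the logarithm, this is the optimal rate for the mean [Cai and Yuan, 2011]. Cai, Li and Yuan read this as partial immunity to the curse of dimensionality. They suggest that it extends to other kernels under spectral conditions, and ask whether the logarithm is needed.

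Several papers refine this result. Wong and Zhang [2019] imposed positive semidefiniteness and a trace penalty. Gupta and Sriperumbudur [2026] treated source conditions for kernels with polynomially decaying eigenvalues. Closest to the present work, Chang and Hu [2026] showed, in a Fourier model with bounded observations, that the logarithm can be removed for Sobolev paths. They also showed that for bounded $m$ it is needed if only the tensor product norm of $C_0$ is bounded. In related settings, Koltchinskii et al. [2015] studied low-rank covariance functions in white noise, and Ma and Wu [2015] studied matrix estimation under unitarily invariant norms.

The results for model (1.1) concern $L_2$ loss and polynomial decay, so they do not tell us whether the covariance is as easy as the mean in general. The choice of loss matters in practice. Total variance and explained variation are controlled by the trace norm. The accuracy of curves simulated from a fitted Gaussian model is measured by the Wasserstein distance, which has been advocated as the natural metric for covariance operators [Pigoli et al., 2014, Masarotto et al., 2019].

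We answer the question for all kernels and all these losses. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel that defines the path space, and let the loss be a symmetric norm $\Phi$ of the singular values of $\hat C-C_0$. Define

$$\rho(z)^2=\max_{k\ge1}\min\{k/z,\ \lambda_k\},$$

$$\omega_\Phi(N)=\sup\Big\{\Phi(x):\ x_1\ge x_2\ge\cdots\ge0,\ \ \sum_{j:\,x_j>0}\frac{x_j}{\sqrt{\lambda_j\,\lambda_{j\vee\lceil Nx_j^2\rceil}}}\le1\Big\}, \tag{1.2}$$

where $x$ is finitely supported and $j\vee k=\max(j,k)$. Our main result is that the minimax rate is

$$r_\Phi(n,m)=n^{-1/2}+\rho(nm)+\omega_\Phi(nm^2). \tag{1.3}$$

The first two terms are the minimax rate for the mean. The third is the entire additional cost of the covariance. In Wasserstein distance the minimax rate is

$$r_W(n,m)=n^{-1/2}+\tau(nm^2),\qquad \tau(N)^2=\max_{k\ge1}\min\{k^{3/2}N^{-1/2},\ \lambda_k\}. \tag{1.4}$$

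Section 2 constructs the estimator. Section 3 states the bounds and their consequences, and Section 4 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Path Spaces and Loss Functions

Let $\nu$ be a probability measure on $\mathcal T$ and let $\phi_1,\phi_2,\ldots$ be orthonormal in $L_2(\nu)$. Suppose that

$$\lambda_1>0,\qquad \sum_j\lambda_j\phi_j(t)^2\le1\quad\text{for all }t. \tag{2.1}$$

Let $\mathcal H$ consist of the functions $f=\sum_jf_j\phi_j$ with $\|f\|_{\mathcal H}^2=\sum_jf_j^2/\lambda_j<\infty$. Up to scaling, this describes the reproducing kernel Hilbert space of any bounded Mercer kernel. For a kernel of finite rank $d$, the sums stop at $d$ and we put $\lambda_j=0$ for $j>d$. By (2.1), $\sum_j\lambda_j\le1$ and $\sup_t|f(t)|\le\|f\|_{\mathcal H}$.

Write $\Lambda=\operatorname{diag}(\lambda_j)$. If $\mathbb E\|X\|_{\mathcal H}^2\le M$, then

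$$C_0\succeq0,\qquad \operatorname{tr}(\Lambda^{-1}C_0)\le M.$$

This bounds the trace norm of $\Lambda^{-1/2}C_0\Lambda^{-1/2}$. Membership in a ball of $\mathcal H\otimes\mathcal H$ bounds only its Hilbert–Schmidt norm. Our upper bounds use the stronger property.

Let $s_1(D)\ge s_2(D)\ge\cdots$ be the singular values of an operator $D$. Let $\Phi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\Phi(1,0,\ldots)=1$. Extend it by monotone limits and put $\|D\|_\Phi=\Phi(s(D))$. These are the unitarily invariant norms. The choice $\Phi=\ell_q$ gives the Schatten norm $\|D\|_q$, and we then write $\omega_q$ and $r_q$. In particular, $\|D\|_2$ is the $L_2$ norm of the kernel of $D$, and $\|D\|_\infty\le\|D\|_\Phi\le\|D\|_1$.

Let $W(C,C')$ be the 2-Wasserstein distance between $N(0,C)$ and $N(0,C')$ on $L_2(\nu)$. Applying the Cauchy–Schwarz inequality to a coupling gives

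$$\|C-C'\|_1\le W(C,C')\big(\sqrt{\operatorname{tr}C}+\sqrt{\operatorname{tr}C'}\big). \tag{2.2}$$

**Remark 1.** Up to an equivalent norm, the Sobolev space $\mathcal W_2^\alpha[0,1]$ with $\alpha>1/2$ has the above form with $\lambda_j=cj^{-2\alpha}$ and uniformly bounded $\phi_j$. To see this, take sufficiently regular wavelets on the interval [Cohen et al., 1993] and rotate each resolution level by a normalized Hadamard matrix. On $[0,1]^d$, replace $\alpha$ by $\alpha/d$.

### 2.2 A Multiscale Median Estimator

Throughout, $n\ge6$, $m\ge2$, $nm\lambda_1\ge1$ and $N=nm^2$. The locations have an unknown density $p$ with respect to $\nu$, bounded below by a known $p_0>0$. Set

$$n_1=\lfloor n/3\rfloor,\qquad K=\max\{k\le n/6:\ \lambda_k\ge k/(nm)\},\qquad \boldsymbol\phi=(\phi_1,\ldots,\phi_K)^\top.$$

We identify $\mathbb R^k$ with the span of $\phi_1,\ldots,\phi_k$, and also write $\Lambda$ for its leading $K\times K$ block.

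*Step 1.* Let $\hat\Gamma$ be the average of $\boldsymbol\phi(T_{ij})\boldsymbol\phi(T_{ij})^\top$ over $2n_1<i\le3n_1$ and $j\le m$. Let $\tilde\Gamma$ minimize $\|(\Gamma'-\hat\Gamma)\Lambda^{1/2}\|_2$ over symmetric matrices $\Gamma'\succeq p_0I$.

*Step 2.* For $i\le 2n_1$, let $U_i$ and $V_i$ be the averages of $Y_{ij}\tilde\Gamma^{-1}\boldsymbol\phi(T_{ij})$ over the first and the next $\lfloor m/2\rfloor$ values of $j$. For $i\le n_1$, define the quadratic form

$$R_i(u)=\tfrac12\,u^\top(U_i-U_{i+n_1})(V_i-V_{i+n_1})^\top u .$$

For each $k\le K$, form $2k-1$ disjoint groups of $\lfloor n_1/(2k-1)\rfloor$ indices. Let $\hat R_k(u)$ be the median of the group averages of $R_i(u)$.

*Step 3.* Let $\hat C$ be a measurable minimizer of

$$\mathcal L(C)+\operatorname{tr}(\Lambda^{-1}C),\qquad 
\mathcal L(C)=\max_{k\le K}\ \sup_{u\in\mathbb R^k,\,|u|=1}\sqrt{\frac nk}\ \frac{|\hat R_k(u)-u^\top Cu|}{u^\top Cu+1/m}, \tag{2.3}$$

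over positive semidefinite $K\times K$ matrices. A minimizer exists because the objective is continuous and coercive.

The estimator uses only the data, the kernel and $p_0$. It does not depend on the loss. Fitting a covariance to directional medians of means is a known device [Mendelson and Zhivotovskiy, 2020, Depersin, 2020]. Here the fit is required at every resolution $k$, with a tolerance proportional to $u^\top Cu+1/m$.

## 3. Rates of Convergence

Fix $M,\sigma>0$, $c_0\ge3$ and $0<p_0\le1\le p_1$. Let $\mathcal P$ be the collection of models (1.1) such that

(a) $X\in\mathcal H$ almost surely and $\mathbb E\|X\|_{\mathcal H}^2\le M$;

(b) $\mathbb E\langle X-\mu_0,f\rangle^4\le c_0(\mathbb E\langle X-\mu_0,f\rangle^2)^2$ for all $f\in L_2(\nu)$;

(c) the pairs $(T_{ij},\varepsilon_{ij})$ are i.i.d. and independent of the curves, with $p_0\le p\le p_1$, $\mathbb E(\varepsilon\mid T)=0$ and $\mathbb E(\varepsilon^2\mid T)\le\sigma^2$.

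### 3.1 Upper Bounds

**Theorem 1 (Upper Bound).** *For each $\delta\in(0,1)$ there is a constant $c_\delta$, depending only on $\delta,M,\sigma,c_0,p_0,p_1$, with the following property. Under every model in $\mathcal P$, with probability at least $1-\delta$,*

$$\|\hat C-C_0\|_\Phi\le c_\delta\, r_\Phi(n,m)\ \text{ for all }\Phi,\qquad W(\hat C,C_0)\le c_\delta\, r_W(n,m).$$

**Remark 2.** Cai, Li and Yuan [2026] impose (b) without centering. The rates $r_\Phi$ are attained under that version too; see Section S3.

### 3.2 Minimax Lower Bounds

**Theorem 2 (Lower Bound).** *There is a constant $c>0$, depending only on $M,\sigma,\lambda_1$, such that for every $\Phi$,*

$$\inf_{\tilde C}\sup_{\mathcal P}\mathbb P\{\|\tilde C-C_0\|_\Phi\ge c\,r_\Phi(n,m)\}\ge\tfrac1{16},\qquad 
\inf_{\tilde C}\sup_{\mathcal P}\mathbb P\{W(\tilde C,C_0)\ge c\,r_W(n,m)\}\ge\tfrac1{16}.$$

*Centered Gaussian curves suffice. If $\sup_{j,t}|\phi_j(t)|\le B$, both bounds also hold for i.i.d. $N(0,\sigma^2)$ errors and any design chosen independently of the curves and errors, with $c$ depending also on $B$.*

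Thus (1.3) and (1.4) are the minimax rates. By Remark 1, for Sobolev paths no such design, fixed or random, improves on independent sampling.

### 3.3 Discussion

**Rates of Convergence.** We first evaluate the formulas for Sobolev paths.

**Corollary 1.** *Let $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, and put $q_*=(2\alpha+1)/(\alpha+1)$. The minimax rate in the Schatten $q$-norm is*

$$n^{-1/2}+(nm)^{-\frac{\alpha}{2\alpha+1}}+
\begin{cases}
0,& q_*<q\le\infty,\\[2pt]
\big\{\log(nm^2)/(nm^2)\big\}^{\frac{\alpha}{2\alpha+1}},& q=q_*,\\[2pt]
(nm^2)^{-\frac{2\alpha+1-1/q}{4\alpha+3}},& 1\le q<q_*.
\end{cases}$$

*The minimax rate in Wasserstein distance is $n^{-1/2}+(nm^2)^{-\alpha/(4\alpha+3)}$.*

Since $1<q_*<2$, the $L_2$ loss falls in the first case. This extends the log-free rate of Chang and Hu [2026] to the full model of Cai, Li and Yuan [2026]. For bounded $m$, the logarithmic rate of the latter paper turns out to be exactly minimax at $q=q_*$. Below $q_*$ the covariance is polynomially harder than the mean.

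Even in $L_2$, the equality of the two rates depends on the kernel.

**Corollary 2.** *(i) If $\log(1/\lambda_j)\asymp j^\beta$ as $j\to\infty$ for some $\beta>0$, then*

$$\rho(z)\asymp z^{-1/2}(\log z)^{1/(2\beta)},\qquad \omega_q(N)\asymp N^{-1/2}(\log N)^{(1/2+1/q)/\beta}.$$

*(ii) For fixed $m$, the supremum of $r_2(n,m)^2/\{n^{-1/2}+\rho(nm)\}^2$ over all kernels is of order $n^{1/5}$. This order is attained with $\lambda_1=1/2$ and the Fourier basis.*

For example, take periodic analytic paths ($\beta=1$) and bounded $m$. The squared $L_2$ rate is $(\log n)/n$ for the mean and $(\log n)^2/n$ for the covariance.

**Phase Transition.** For Sobolev paths, the trace norm rate is

$$
\begin{cases}
(nm^2)^{-2\alpha/(4\alpha+3)},& m\le n^{1/(4\alpha+1)},\\
(nm)^{-\alpha/(2\alpha+1)},& n^{1/(4\alpha+1)}\le m\le n^{1/(2\alpha)},\\
n^{-1/2},& m\ge n^{1/(2\alpha)}.
\end{cases}
$$

In the first regime, doubling $m$ is worth as much as quadrupling $n$.

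In Wasserstein distance, the parametric rate is reached if and only if $m\gtrsim n^{1/2+3/(4\alpha)}$. For $\alpha=2$ this threshold is $n^{7/8}$, against $n^{1/4}$ in $L_2$. For bounded $m$ the rate is $n^{-2/11}$, against $n^{-2/5}$. A design that is dense by the usual criterion can therefore be far too sparse for learning the law of a Gaussian process at the parametric rate.

### 3.4 Adaptation to Smoothness

**Theorem 3.** *Suppose that $p$ is known. Fix the basis and let $\lambda_j=cj^{-2\alpha}$, where $\alpha\in[\alpha_0,\alpha_1]$ is unknown and (2.1) holds at $\alpha_0$. For each $\delta$, there is an estimator, depending on $\delta$ and the constants defining $\mathcal P$ but not on $\alpha$, that satisfies the conclusion of Theorem 1 for every such $\alpha$.*

Adaptation thus costs no logarithmic factor in any of these losses.

## 4. Conclusion and Discussion

The covariance is as easy to estimate as the mean exactly when $\omega_\Phi(nm^2)\lesssim n^{-1/2}+\rho(nm)$. The condition holds for Sobolev paths in $L_2$, and it can fail when either the kernel or the loss is changed.

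The results have three limitations. We do not give a polynomial-time algorithm for (2.3). When the eigenfunctions are not uniformly bounded, the lower bound uses the fact that (c) allows the noise variance to depend on location. Finally, we prove no upper bounds for a common grid.

## Supplementary Material

We use standard inequalities for singular values, including those of Weyl and von Neumann [Bhatia, 1997].

### S1. Medians of Quadratic Forms

The comparison of supremum and $L_2$ norms in the next proof follows Barvinok [2002].

**Lemma 1.** *Let $Q_1,\ldots,Q_{2k-1}$ be independent random quadratic forms on $\mathbb R^k$ with $\mathbb EQ_l(u)^2\le|u|^4$. Then*

$$\mathbb P\Big\{\sup_{|u|=1}|\operatorname{med}_lQ_l(u)|>z\Big\}\le(32/z^2)^k.$$

*Proof.* The homogeneous polynomials of degree $2k$ on $\mathbb R^k$ form a space of dimension $\binom{3k-1}{2k}\le8^k$. Take a basis that is orthonormal for the uniform probability measure on the sphere. The sum of its squares is invariant under the orthogonal group, so on the sphere it equals the dimension. Hence $\sup F^2\le8^k\int F^2$ on the sphere for every such polynomial $F$.

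For a set $I$ of $k$ indices, apply this to $F_I=\prod_{l\in I}Q_l$. Independence gives $\mathbb E\sup F_I^2\le8^k$. If the median exceeds $z$ in absolute value at some $u$, then $F_I(u)^2>z^{2k}$ for one of at most $4^k$ sets $I$. Markov's inequality completes the proof. ∎

### S2. Two Deterministic Inequalities

**Lemma 2.** *Let $D=E_1+E_2$ be $K\times K$ matrices. Suppose that $\|\Lambda^{-1/2}D\Lambda^{-1/2}\|_1\le1$, and that for each $k$ the leading $k\times k$ block of $E_2$ has operator norm at most $\sqrt{k/N}$. Then*

$$\|D\|_\Phi\le5\|E_1\|_1+15\,\omega_\Phi(N).$$

*Proof.* Put $\beta_j=s_j(\Lambda^{-1/2}D\Lambda^{-1/2})$, so that $\sum_j\beta_j\le1$. Let $\Pi_j$ project onto the coordinates with index at least $j$. For $k\ge j$, put $\Pi=\Pi_j-\Pi_k$. Then

$$D=(D-\Pi_jD\Pi_j)+\Pi E_1\Pi+\Pi E_2\Pi+\Pi D\Pi_k+\Pi_kD\Pi_j .$$

The first term has rank at most $2j-2$. The third has norm at most $\sqrt{(k-1)/N}$ and vanishes when $k=j$. Each of the last two has $j$th singular value at most $\beta_j\sqrt{\lambda_j\lambda_k}$. Weyl's inequalities give $s_{5j-4}(D)\le s_j(E_1)+3x_j$, where

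$$3x_j=\inf_{k\ge1}\Big\{\sqrt{(k-1)/N}+2\beta_j\sqrt{\lambda_j\lambda_{j\vee k}}\Big\}.$$

The values $k<j$ are covered by the case $k=j$.

The sequence $x$ is nonincreasing and vanishes for $j>K$. If $x_j>0$, choose $k=\lceil Nx_j^2\rceil$. Then $\sqrt{(k-1)/N}\le x_j$, and therefore $x_j\le\beta_j\sqrt{\lambda_j\lambda_{j\vee k}}$. Summing over $j$ shows that $x$ is feasible in (1.2). Repeating each entry of a sequence five times multiplies $\Phi$ by at most five, which gives the result. ∎

**Proposition 1.** *Let $C,C'\succeq0$ be $K\times K$ matrices, and put $D=C'-C$ and $\Sigma=C+C'$. Suppose that $\operatorname{tr}(\Lambda^{-1}\Sigma)\le\Theta$ and*

$$|u^\top Du|\le\Theta\sqrt{k/n}\ u^\top(\Sigma+I/m)u,\qquad u\in\mathbb R^k,\quad k\le K. \tag{S.1}$$

*Then $\|D\|_\Phi\lesssim r_\Phi$ and $W(C,C')\lesssim r_W$, with constants depending only on $\Theta$.*

*Proof.* For $0\le b\le\lceil\log_2K\rceil$, let $P_b$ project onto the first $\min(2^b,K)$ coordinates. Put

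$$P_{-1}=0,\qquad\Delta_b=P_b-P_{b-1},\qquad\gamma_b=\Theta\sqrt{2^b/n},\qquad v_b^2=\operatorname{tr}(\Delta_b\Sigma).$$

Monotonicity of $\lambda$ gives $\sum_b2^b\lambda_{\lceil2^{b-1}\rceil}\le5$. By Cauchy–Schwarz,

$$\sum_b\gamma_bv_b\lesssim n^{-1/2},\qquad \operatorname{tr}\Sigma^{1/2}\le\|\Lambda^{1/2}\|_2\,\|\Lambda^{-1/2}\Sigma^{1/2}\|_2\le\sqrt\Theta. \tag{S.2}$$

*Unitarily invariant norms.* Define the injective map $Fu=(\Sigma^{1/2}u,\ m^{-1/2}u)\in\mathbb R^{2K}$. By (S.1), there is a symmetric $G_b$ with $\|G_b\|_\infty\le\gamma_b$ such that $P_bDP_b=P_bF^\top G_bFP_b$. Splitting $G_b$ into four blocks gives

$$P_bDP_b=P_b(H_b+G_b^{22}/m)P_b,$$

$$H_b=\Sigma^{1/2}G_b^{11}\Sigma^{1/2}+m^{-1/2}\big(\Sigma^{1/2}G_b^{12}+G_b^{21}\Sigma^{1/2}\big).$$

Since $D=\sum_b(P_bD\Delta_b+\Delta_bDP_{b-1})$, we have $D=E_1+E_2$ with

$$E_1=\sum_b(P_bH_b\Delta_b+\Delta_bH_bP_{b-1}),\qquad E_2=\frac1m\sum_b(P_bG_b^{22}\Delta_b+\Delta_bG_b^{22}P_{b-1}).$$

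By (S.2),

$$\|E_1\|_1\le2\sum_b\gamma_b\big(v_b\sqrt{\operatorname{tr}\Sigma}+2m^{-1/2}\operatorname{tr}\Sigma^{1/2}\big)\lesssim n^{-1/2}+\sqrt{K/(nm)},$$

and $K/(nm)\le\rho(nm)^2$ by the choice of $K$. Only terms with $2^b<2k$ enter the leading $k\times k$ block of $E_2$, so that block has norm $\lesssim\sqrt{k/N}$. Lemma 2, applied to a constant multiple of $D$, gives the first claim.

*Wasserstein distance.* Let $k$ be the largest integer in $[1,K]$ with $\lambda_k\ge k^{3/2}N^{-1/2}$, or zero if there is none. Then $k^{3/2}N^{-1/2}\le\tau(N)^2$. If $k<K$, then $\lambda_{k+1}\le\tau(N)^2$, and deleting the coordinates beyond $k$ moves $C$ and $C'$ by at most $\sqrt{\Theta\lambda_{k+1}}$ in $W$. It therefore suffices to prove

$$W(C,C')^2\lesssim n^{-1}+k^{3/2}N^{-1/2}$$

for matrices of size $k\ge1$. We use the notation above with $k$ in place of $K$.

Write $\Sigma+I/m=LL^\top$ with $L$ lower triangular, and put $G=L^{-1}DL^{-\top}$. The matrix $L^{-\top}$ preserves each subspace $\mathbb R^l$, so (S.1) gives $\|P_bGP_b\|_\infty\le\gamma_b$. Put $S=\Sigma L^{-\top}$ and $S'=L^{-\top}/m$. Then

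$$L=S+S',\qquad SS^\top\preceq\Sigma,\qquad\|S'\|_\infty\le m^{-1/2}.$$

Let $G_*=\sum_b\Delta_bG(P_{b-1}+\Delta_b/2)$, so that $G=G_*+G_*^\top$. With $H=SG_*+S'G$,

$$D=HS^\top+SH^\top+S'GS'^\top. \tag{S.3}$$

Because $L$ is lower triangular,

$$\|S\Delta_b\|_2\le\|(I-P_{b-1})L\|_2+\sqrt{k/m}\le\sum_{b'\ge b}v_{b'}+2\sqrt{k/m}.$$

The $\gamma_b$ increase geometrically, so (S.2) yields

$$\|H\|_2\le\sum_b\gamma_b\|S\Delta_b\|_2+\sqrt{k/m}\,\|G\|_\infty\lesssim n^{-1/2}+k/\sqrt{nm}.$$

Next, there is an orthonormal basis $(e_i)$ such that

$$W(C,C')^2\le\sum_i\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2,\qquad y_i=e_i^\top Ce_i,\quad y_i'=e_i^\top C'e_i$$

[Fuchs and Caves, 1995]. Indeed, in the nonsingular case, take an eigenbasis of the positive definite solution $\Omega$ of $\Omega C\Omega=C'$, and couple $g\sim N(0,C)$ with $\Omega g$. The singular case follows by taking limits.

By (S.3), $|y_i-y_i'|\le2|H^\top e_i|\sqrt{y_i+y_i'}+\|G\|_\infty/m$. Also $(\sqrt y-\sqrt{y'})^2$ is at most both $|y-y'|$ and $(y-y')^2/(y+y')$. Considering which of the two summands is larger, we obtain

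$$\big(\sqrt{y_i}-\sqrt{y_i'}\big)^2\le16|H^\top e_i|^2+2\|G\|_\infty/m.$$

Summing gives $W(C,C')^2\lesssim n^{-1}+k^2/(nm)+k^{3/2}N^{-1/2}$. The middle term is at most the last because $k\le n$. ∎

### S3. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Constants may depend on the quantities listed in the theorem. Write $\rho=\rho(nm)$. The definition of $K$ and the bound $\lambda_j\le1/j$ give

$$K/(nm)\le\min(\lambda_K,\rho^2),\qquad\lambda_{K+1}\le\rho^2+6/n. \tag{S.4}$$

*The design correction.* Let $\Gamma=\int\boldsymbol\phi\boldsymbol\phi^\top p\,d\nu$, so that $p_0I\preceq\Gamma\preceq p_1I$. Put $\zeta=\|(\tilde\Gamma-\Gamma)\Lambda^{1/2}\|_2$. Step 1 is a Hilbert space projection onto a closed convex set containing $\Gamma$. Hence, by (2.1),

$$\mathbb E\zeta^2\le\mathbb E\|(\hat\Gamma-\Gamma)\Lambda^{1/2}\|_2^2\le\frac{\mathbb E|\boldsymbol\phi(T)|^2}{n_1m}\le\frac{p_1K}{n_1m}.$$

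With probability at least $1-\delta/2$ we thus have $\zeta^2\lesssim K/(nm)$. Condition on locations in Step 1 for which this holds.

Define $Af=\tilde\Gamma^{-1}\int\boldsymbol\phi fp\,d\nu$, and let $f_K$ be the projection of $f$ onto $\mathbb R^K$. Then

$$Af-f_K=\tilde\Gamma^{-1}\Big\{(\Gamma-\tilde\Gamma)f_K+\int\boldsymbol\phi\,(f-f_K)\,p\,d\nu\Big\}.$$

By Bessel's inequality, this vector has length at most $p_0^{-1}(\zeta+p_1\sqrt{\lambda_{K+1}})\|f\|_{\mathcal H}$. Its $\mathcal H$-norm is at most $\lambda_K^{-1/2}$ times its length. So (S.4) gives

$$\|Af\|_{\mathcal H}\lesssim\|f\|_{\mathcal H},\qquad\|Af-f\|_{L_2}\lesssim(n^{-1/2}+\rho)\|f\|_{\mathcal H}.$$

Let $C_A$ be the covariance of $AX$. Couple $g\sim N(0,C_0)$ with $Ag$ and use (2.2) to obtain

$$\operatorname{tr}(\Lambda^{-1}C_A)\lesssim1,\qquad W(C_A,C_0)+\|C_A-C_0\|_1\lesssim n^{-1/2}+\rho. \tag{S.5}$$

*The stochastic error.* Apply Minkowski's inequality to $\sum_j\langle X-\mu_0,\phi_j\rangle^2/\lambda_j$. By (b), this gives $\mathbb E\|X-\mu_0\|_{\mathcal H}^4\le c_0M^2$, and so $\mathbb E\|X\|_{\mathcal H}^4\lesssim1$.

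Given $X=X_i$ and $X'=X_{i+n_1}$, the variables $u^\top(U_i-U_{i+n_1})$ and $u^\top(V_i-V_{i+n_1})$ are independent. Each has mean $h=u^\top A(X-X')$ and variance at most

$$v=3p_1p_0^{-2}\,|u|^2\big(\|X\|_{\mathcal H}^2+\|X'\|_{\mathcal H}^2+2\sigma^2\big)/m .$$

Consequently, using (b) again,

$$\mathbb ER_i(u)=u^\top C_Au,\qquad\mathbb ER_i(u)^2\le\tfrac14\mathbb E(h^2+v)^2\lesssim\{u^\top(C_A+I/m)u\}^2.$$

Each group at resolution $k$ has at least $n/(24k)$ members. Change variables in $\mathbb R^k$ so that $u^\top(C_A+I/m)u$ becomes $|u|^2$. Then apply Lemma 1 to the centered group averages, multiplied by a constant times $\sqrt{n/k}$. Since $\sum_{k\ge1}(32/z^2)^k\le64/z^2$ for $z\ge8$, there is a constant $\kappa_\delta$ such that

$$\mathbb P\{\mathcal L(C_A)>\kappa_\delta\}\le\delta/2. \tag{S.6}$$

*Conclusion.* When $\mathcal L(C_A)\le\kappa_\delta$, (S.5) shows that the objective in (2.3) is at most a constant $\Theta_0$ at $C_A$. The same is then true at $\hat C$. By the triangle inequality, the pair $(C_A,\hat C)$ satisfies the assumptions of Proposition 1 with $\Theta=2\Theta_0$. Combine that proposition with (S.5), noting that $\rho(nm)\le\tau(N)$. ∎

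*The mean, and Remark 2.* The estimator $\hat\mu=n_1^{-1}\sum_{i\le n_1}U_i$ has conditional mean $A\mu_0$ and total conditional variance $\lesssim n^{-1}+K/(nm)$. It therefore attains the rate $n^{-1/2}+\rho$. The matching lower bound is the standard one. Apply Assouad's lemma [Tsybakov, 2009] to the nonrandom curves $c\rho k^{-1/2}\sum_{l\le k}\pm\phi_l$, where $k$ attains $\rho$. For the term $n^{-1/2}$, shift the mean of a Gaussian multiple of $\phi_1$.

If (b) holds without centering, use $R_i(u)=u^\top U_iV_i^\top u$. The same proof then estimates $\mathbb E(X\otimes X)$ at rate $r_\Phi$. Subtracting $\hat\mu\otimes\hat\mu$ adds an error of order $n^{-1/2}+\rho$ in trace norm.

*Proof of Theorem 3.* We choose the smoothest fit compatible with the data, in the spirit of Davies and Kovac [2001]. Define $\mathcal L$ in dimension $\lfloor n/6\rfloor$, using $\boldsymbol\phi/p$ in place of $\tilde\Gamma^{-1}\boldsymbol\phi$. Then $A$ is the coordinate projection, and (S.6) holds with a constant that does not depend on $\alpha$.

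Let $\hat\alpha$ be the largest $a\in[\alpha_0,\alpha_1]$ for which some $C\succeq0$ satisfies

$$\mathcal L(C)\le\kappa_\delta,\qquad \sum_jj^{2a}C_{jj}\le cM.$$

Take such a $C$ as the estimate, or zero if there is none. The maximum exists by compactness.

If $\mathcal L(C_A)\le\kappa_\delta$, then $\hat\alpha\ge\alpha$, so the estimate obeys the trace constraint for the true $\alpha$. Compress both the estimate and $C_0$ to the first $K$ coordinates, with $K$ defined by the true $\alpha$. By (S.4) and (2.2), this moves each by $\lesssim n^{-1/2}+\rho$ in $W$ and in trace norm. Proposition 1 applies to the compressed pair. ∎

### S4. Proof of Theorem 2

*A family of Gaussian models.* For $i$ in a finite set, choose distinct basis functions $e_i\in\{\phi_j\}$ and nonempty index sets $J_i$ of sizes $d_i$. We require that:

- no $e_i$ has its index in any of these sets;
- any two of the sets are either equal, or disjoint and of different sizes;
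- a set of size $d$ is used for at most $2d$ values of $i$.

Given independent uniform signs $\xi=(\xi_{il})$ and numbers $a_i,b_i>0$, let

$$w_i=d_i^{-1/2}\sum_{l\in J_i}\xi_{il}\phi_l,\qquad X=\sum_iZ_i(a_ie_i+b_iw_i),\qquad Z_i\ \text{i.i.d. }N(0,1).$$

Denote the covariance by $C_\xi$ and put $\theta_i=a_ib_i$. Let $\mathrm{KL}_{il}$ be the Kullback–Leibler divergence between the laws of the data before and after flipping $\xi_{il}$, averaged over $\xi$. Let $\xi'$ be drawn from the posterior, independently of $\xi$ given the data.

**Lemma 3.** *If $\mathrm{KL}_{il}\le1/2$ for all $i,l$, then $\mathbb P\{\|C_\xi-C_{\xi'}\|_\Phi\ge\Phi(\theta)/40\}\ge1/8$.*

*Proof.* By duality there is $y\ge0$ with $\sum_iy_i\theta_i=\Phi(\theta)$ and $\sum_iy_ix_i\le\Phi(x)$ for all $x$. Let $h_i$ be the fraction of $l\in J_i$ with $\xi_{il}\ne\xi_{il}'$.

Each $\xi'_{il}$ is a randomized test based on the data, so Pinsker's inequality gives $\mathbb Eh_i\ge1/4$. The variable $\sum_iy_i\theta_ih_i/\Phi(\theta)$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$.

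Let $\Xi$ be the operator mapping $e_i$ to $w_i$. Since $C_\xi e_i=a_i^2e_i+\theta_iw_i$, von Neumann's inequality gives

$$2\sum_iy_i\theta_ih_i=\sum_iy_i\langle e_i,(C_\xi-C_{\xi'})w_i\rangle\le\|\Xi\|_\infty\|C_\xi-C_{\xi'}\|_\Phi .$$

The operator $\Xi$ is a direct sum, over distinct $d$, of sign matrices of size at most $d\times2d$ divided by $\sqrt d$. Hoeffding's inequality on $1/4$-nets of the two spheres gives

$$\mathbb P\{\|\Xi\|_\infty>10\}\le\sum_{d\ge1}9^{3d}e^{-25d/2}<0.003.$$

Since $1/7-0.003>1/8$, the lemma follows. ∎

The pairs (data, $\xi$) and (data, $\xi'$) have the same law. Thus a separation $z$ with probability $1/8$, in any metric, forces every estimator to err by at least $z/2$ with probability at least $1/16$ under some $\xi$.

*Bounds on the divergences.* Take $p=1$. Every construction below has $\mathbb E\|X\|_{\mathcal H}^2\le2\eta$, where $\eta$ is a small constant with $2\eta\le\min(M,\sigma^2/2)$.

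First take i.i.d. $N(0,\sigma^2)$ errors. Revealing the scores $Z$ can only increase the divergence, so

$$\mathrm{KL}_{il}\lesssim nm\,b_i^2/d_i. \tag{S.7}$$

Alternatively, take $\varepsilon\mid T\sim N(0,\sigma^2-C_\xi(T,T))$. Given the locations, the covariance matrix of one subject then has constant diagonal $\sigma^2$ and is at least $\sigma^2I/2$. For two such matrices $\Sigma_0,\Sigma_1$ with difference $\Delta$, the Gaussian divergence is at most its symmetrized version,

$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le2\sigma^{-4}\|\Delta\|_2^2.$$

Averaging over locations, two covariance functions $C,C'$ give a total divergence of at most $2\sigma^{-4}N\|C-C'\|_2^2$.

Flipping $\xi_{il}$ changes $C_\xi$ by $\pm2b_id_i^{-1/2}(g\otimes\phi_l+\phi_l\otimes g)$, where $g$ is $a_ie_i+b_iw_i$ with its $\phi_l$ term removed. Hence

$$\mathrm{KL}_{il}\lesssim N\,b_i^2(a_i^2+b_i^2)/d_i. \tag{S.8}$$

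If $|\phi_j|\le B$, then $\mathbb E_\xi\,g(t)^2\le B^2(a_i^2+b_i^2)$ at every $t$. Both (S.7) and (S.8) then hold with i.i.d. errors, conditionally on any locations. This gives the last assertion of the theorem once the following four steps are complete.

*The term $n^{-1/2}$.* Compare $X=\sqrt v\,Z\phi_1$ for $v=\eta\lambda_1$ and $v=\eta\lambda_1(1+n^{-1/2}/2)$. Even with fully observed curves the divergence is below $1/2$. The separation is of order $n^{-1/2}$ in every $\|\cdot\|_\Phi$ and in $W$, so Le Cam's two-point bound applies.

*The term $\rho(nm)$.* Let $k$ attain the maximum defining $\rho=\rho(nm)$. If $k=1$, then $\rho\le n^{-1/2}$. Otherwise use a single index $i$, with

$$e=\phi_1,\qquad J=\{2,\ldots,k\},\qquad a^2=\eta\lambda_1,\qquad b^2=\eta\rho^2.$$

Then $\mathbb E\|X\|_{\mathcal H}^2\le2\eta$, and (S.7) is $\lesssim\eta$. Lemma 3 gives a lower bound of order $\theta=\eta\sqrt{\lambda_1}\,\rho$.

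*The term $\omega_\Phi(N)$.* Take $x$ feasible in (1.2) with $\Phi(x)\ge\omega_\Phi(N)/2$, and put $k_j=j\vee\lceil Nx_j^2\rceil$. Feasibility gives $x_1^2\le\min(k_1/N,\lambda_{k_1})$, so

$$x_1\le\rho(N)\le\rho(nm). \tag{S.9}$$

For each $i$ with $x_{4i}>0$, let $d_i$ be the power of two with $4d_i\le k_{4i}<8d_i$. Put

$$e_i=\phi_{2i-1},\qquad J_i=\{2l:\ d_i<l\le2d_i\},$$

$$a_i^2=\eta\, x_{4i}\sqrt{\lambda_{4i}/\lambda_{k_{4i}}},\qquad b_i^2=\eta\, x_{4i}\sqrt{\lambda_{k_{4i}}/\lambda_{4i}}.$$

The three requirements hold, the last because $4i\le k_{4i}<8d_i$. By feasibility,

$$\mathbb E\|X\|_{\mathcal H}^2\le\sum_i\Big(\frac{a_i^2}{\lambda_{4i}}+\frac{b_i^2}{\lambda_{k_{4i}}}\Big)\le2\eta.$$

Since $b_i\le a_i$ and $Nx_{4i}^2<8d_i$, (S.8) is $\lesssim\eta^2$. Lemma 3 gives a lower bound of order $\Phi((x_{4i})_i)$. Finally,

$$\Phi(x)\le3x_1+4\,\Phi((x_{4i})_i).$$

By (S.9), the largest of the three lower bounds obtained so far is of order at least $r_\Phi$.

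*The term $\tau(N)$.* Let $k$ attain the maximum defining $\tau=\tau(N)$. If $k=1$, compare $X=0$ with $X=\sqrt\eta\,\tau Z\phi_1$. The divergence is $\lesssim N\eta^2\tau^4\le\eta^2$ and the separation is $\sqrt\eta\,\tau$.

If $k\ge2$, put $d=\lfloor k/2\rfloor$, and for $i\le d$ take

$$e_i=\phi_i,\qquad J_i=\{d+1,\ldots,2d\},\qquad a_i^2=b_i^2=\eta\tau^2/d.$$

Then $\mathbb E\|X\|_{\mathcal H}^2\le2\eta$, and (S.8) is $\lesssim\eta^2N\tau^4/d^3\le27\eta^2$. Lemma 3 in trace norm gives a separation of $\eta\tau^2/40$. Every $C_\xi$ has trace $2\eta\tau^2$, so (2.2) converts this into a separation of order $\tau$ in $W$. ∎

### S5. Proofs of the Corollaries

*Proof of Corollary 1.* The orders of $\rho$ and $\tau$ follow by balancing the two terms in their definitions. The sum in (1.2) is comparable to

$$\sum_jj^{2\alpha}x_j+N^\alpha\sum_jj^\alpha x_j^{2\alpha+1}.$$

Constant factors in this constraint can be absorbed by rescaling $x$. For a nonincreasing feasible $x$,

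$$x_j\lesssim\min\big\{N^{-\alpha/(2\alpha+1)}j^{-1/q_*},\ j^{-2\alpha-1}\big\}.$$

The two bounds are comparable at $J=\lceil N^{1/(4\alpha+3)}\rceil$.

For $q>q_*$, summation gives $\omega_q\lesssim N^{-\alpha/(2\alpha+1)}\lesssim\rho(nm)$.

For $q<q_*$, it gives $\omega_q\lesssim J^{1/q-2\alpha-1}$. This order is attained by $x_j=cJ^{-2\alpha-1}$ for $j\le J$.

For $q=q_*$, Hölder's inequality gives

$$\sum_{j\le J}x_j^{q_*}\le\Big(\sum_jj^\alpha x_j^{2\alpha+1}\Big)^{\frac1{\alpha+1}}\Big(\sum_{j\le J}j^{-1}\Big)^{\frac\alpha{\alpha+1}}\lesssim\Big(\frac{\log N}N\Big)^{\frac\alpha{\alpha+1}}.$$

The terms with $j>J$ contribute $\lesssim N^{-\alpha/(\alpha+1)}$. The resulting order is attained by $x_j=c(N^\alpha\log N)^{-1/(2\alpha+1)}j^{-1/q_*}$ for $j\le J$. ∎

*Proof of Corollary 2.* By (S.9) and (1.2), every feasible $x$ satisfies

$$x_j\le\rho(N),\qquad\sum_{j>J}x_j\le\lambda_{J+1}\quad\text{for all }J\ge0. \tag{S.10}$$

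(i) The order of $\rho$ follows from its definition. For the upper bound on $\omega_q$, use (S.10) with $J$ a large multiple of $(\log N)^{1/\beta}$. For the lower bound, take $J$ a small multiple, so that $\lambda_J\ge N^{-1/4}$. Then $x_j=\sqrt{J/N}$ for $j\le J$ is feasible when $N$ is large.

(ii) Write $\rho=\rho(N)$. Monotonicity, (S.10) and $\lambda_j\le1/j$ give $x_j\lesssim\min(\rho,j^{-2})$, so $\omega_2^2\lesssim\rho^{3/2}$. For $J=\lfloor N\rho^2\rfloor$ we have $\lambda_{J+1}\le\rho^2$, so (S.10) also gives $\omega_2^2\le2N\rho^4$. Therefore

$$\omega_2^2\lesssim(\rho^{3/2})^{4/5}(N\rho^4)^{1/5}=N^{1/5}\rho^2.$$

For sharpness, put $d=\lceil N^{1/5}\rceil$. Take the Fourier basis with $\lambda_1=1/2$, $\lambda_2=\cdots=\lambda_d=1/(4d)$, and all other eigenvalues zero. The sequence $x_j=1/(4d^2)$ for $j\le d$ is feasible, so $\omega_2^2\gtrsim d^{-3}$. The squared rate for the mean is $\lesssim d/n\asymp d^{-4}$. ∎
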